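# Nonparametric Hawkes Processes: Minimax Regret and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of online likelihood prediction for one dimension of a $p$-dimensional Hawkes process with triggering functions in a ball of a reproducing kernel Hilbert space (RKHS). Yang, Etesami, He and Kiyavash proved logarithmic regret for a discretized, penalized loss under bounded increments. For the likelihood itself, their bound gives at best order $\sqrt{T\log T}$. We design a mixture over complex-valued triggering functions, bound its exact likelihood regret on every arrival sequence, and prove matching lower bounds for sequences with $O(T)$ arrivals. (i) When the average burst size $\kappa$ is bounded, the order of the minimax regret is an explicit function of the kernel's spectrum, for every continuous kernel whose RKHS contains a strictly positive function. (ii) For Sobolev kernels of order $s$ and $p\ge2$, the order is $\min\{(\kappa T)^{1/(2s+1)},T^{1/(s+1)}\}$. (iii) For the Gaussian kernel, the minimax regret is $(c+o(1))\log^2T/\log\log T$. We find $c$ exactly. It grows from $p/4$ to $p/3-1/12$ as $\kappa$ grows to $T^{1/3}$, and is constant afterwards.

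## 1 Introduction

A multivariate Hawkes process (MHP) describes $p$ sequences of events that excite one another (Hawkes, 1971). It is a standard model for aftershocks, order books and spike trains. With memory $z>0$, the intensity of a given dimension $i$ is
$$\lambda_\theta(t)=\mu+\sum_{j=1}^p\ \sum_{n:\,0<t-\tau_{j,n}\le z}f_j(t-\tau_{j,n}),\qquad \theta=(\mu,f_1,\dots,f_p),\tag{1}$$
where $\tau_{j,n}$ is the $n$-th arrival in dimension $j$. We ask how much log-likelihood an online learner must lose against the best $\theta$ in hindsight.

### 1.1 Motivations

Yang et al. (2017, 2018) introduced this problem and the algorithm NPOLE-MHP. They cut $[0,T]$ into $M(T)$ intervals of length at most $\delta$ and add a quadratic penalty of weight $\zeta$ on each. Assuming that no window of length $z$ contains more than $\kappa_z$ arrivals of one dimension, their main theorem bounds the regret for the modified loss by
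$$2(1+p\kappa_z^2)\,\zeta^{-1}|\delta-\mu_{\min}^{-1}|^2\,(1+\log M(T)).$$

This leaves three gaps. Firstly, removing the penalty adds $\zeta M(T)\|\theta\|^2/2$. The best $\zeta$ then gives order $\sqrt{T\log T}$, before any discretization error. Secondly, every MHP with $\mu>0$ contains a Poisson process, so it almost surely exceeds any fixed $\kappa_z$ eventually. Thirdly, there is no lower bound.

### 1.2 Related Works

**Estimation of MHPs.** Hall and Willett (2016) study online estimation with triggering functions of known shape. Bonnet and Sangnier (2024) give a batch RKHS estimator. We know of no earlier minimax regret result for nonparametric MHPs.

**Online kernel learning.** Log-determinant bounds are known for Gaussian mixtures when the loss has bounded curvature (Kakade and Ng, 2004; Seeger et al., 2008). We use their comparison with a shifted Gaussian. Aggarwal (2026) analyzes a Gaussian mixture for logistic prediction with infinite memory. Online Newton methods (Hazan et al., 2007; Calandriello et al., 2017) also give log-determinant bounds. For (1), their guarantees carry the ratio of the largest to the smallest intensity, which grows with $\kappa_z$.

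**Minimax regret for logarithmic loss.** Our lower bounds start from the formula of Shtarkov (1987) and use Hellinger affinities in the manner of Haussler and Opper (1997). For binary outcomes, the exponent $1/(s+1)$ appears in Bilodeau et al. (2020). Jia et al. (2025) obtain rates up to logarithmic factors from the entropy of square roots, a quantity we also use. Mourtada (2023) characterizes the Gaussian sequence model by entropy and local width, and this dichotomy guides our general lower bound. The order of the sup-norm entropy of the Gaussian RKHS ball is due to Kühn (2011).

### 1.3 Challenges and Our Contributions

There are three obstacles. (i) The logarithm has unbounded curvature, and Gaussian priors produce negative intensities. (ii) Bursts amplify small triggering functions, so sup-norm entropy does not give the right constant. (iii) The predicted dimension excites itself, so its arrivals cannot be chosen freely.

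For (i), we use a complex prior and predict with the modulus of the intensity. Jensen's formula then controls the logarithm, and Theorem 1 follows with no assumption on the arrivals. For (ii), we bound the entropy of square roots of positive polynomials sharply, by factorization. For (iii), we show that a burst which the comparator fails to explain pays for the entire regret. With matching lower bounds, these give our main result, Theorem 2.

### 1.4 Organization of This Paper

Sections 2 and 3 set up the problem. Section 4 gives the algorithms, Section 5 their guarantees, and Section 6 an extension to infinite memory. Proofs are in the appendices.

### 1.5 Notations

As in Yang et al. (2018), regret is measured in one fixed dimension $i$. Let $N_j$ count the arrivals of dimension $j$ in $(0,T]$, and $A_j(t)$ those in $[t-z,t)$. We write $(f_j*N_j)(t)$ for the inner sum in (1). The law $\mathcal{CN}(m,v)$ is the circular complex Gaussian with mean $m$ and $\mathbb E|X-m|^2=v$. Constants in $\lesssim$ and $\asymp$ may depend on fixed model parameters, including $p$, but never on $T$, $\kappa$, the arrivals or the comparator.

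## 2 Preliminaries

### 2.1 Reproducing Kernel Hilbert Spaces

Let $K\neq0$ be a continuous positive semidefinite kernel on $[0,z]$ with $K(u,u)\le1$, and let $\mathcal H$ be its RKHS. Then $\|f\|_\infty\le\|f\|_{\mathcal H}$. By Mercer's theorem, $\mathcal H$ has an orthonormal basis $(\phi_m)$ that is orthogonal in $L^2[0,z]$, with $\sum_m\phi_m(u)^2=K(u,u)$. The eigenvalues of $K$ are $\sigma_m=\|\phi_m\|_2^2$.

**Definition 1.** Let $\mathcal D(x)=\sum_m\log(1+x\sigma_m)$. For $w>0$, let $\Gamma(w)$ be the unique $a>0$ with $a=\mathcal D(w/a)$.

We have $\mathcal D(cx)\le c\mathcal D(x)$ for $c\ge1$, and $\mathcal D(x)=o(x)$. Hence the increasing function $\Gamma$ satisfies
$$\Gamma(cw)\le\sqrt c\,\Gamma(w)\quad(c\ge1),\qquad \mathcal D(\sqrt w)\le\Gamma(w)=o(\sqrt w)\quad(w\to\infty).\tag{2}$$
In particular $\Gamma(w)\gtrsim\log w$, and $\Gamma(w)/\log w\to\infty$ if $\dim\mathcal H=\infty$.

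**Example 1.** We call $K$ a Sobolev kernel of order $s>1/2$ if $\mathcal H=W^{s,2}[0,z]$ with an equivalent norm. Laplacian and Matérn kernels qualify. Classically $\sigma_m\asymp m^{-2s}$, so $\Gamma(w)\asymp w^{1/(2s+1)}$ for $w\ge1$.

**Example 2.** For the Gaussian kernel with bandwidth $h$, put $\omega(u)=e^{-u^2/(2h^2)}$ and $\rho_m=(z/h)^m/\sqrt{m!}$. By Steinwart et al. (2006), $\mathcal H$ consists of the functions
$$f(u)=\omega(u)\sum_{m\ge0}c_m(u/z)^m,\qquad \|f\|_{\mathcal H}^2=\sum_m c_m^2/\rho_m^2<\infty.\tag{3}$$

### 2.2 Likelihood of Multivariate Hawkes Processes

A *stream* is a collection of $p$ locally finite sets of positive arrival times. A *forecaster* is a measurable rule that outputs a positive, locally integrable intensity $\hat\lambda(t)$ from the arrivals strictly before $t$. Its loss is
$$L_T(\hat\lambda)=\int_0^T\hat\lambda(t)\,dt-\sum_{\tau_{i,n}\le T}\log\hat\lambda(\tau_{i,n}).$$
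Fix the arrivals of the other dimensions, and take the unit-rate Poisson law as reference measure for dimension $i$. Then $e^{T-L_T(\hat\lambda)}$ has integral at most one. It is the density of the process with intensity $\hat\lambda$ whenever that process does not explode (Daley and Vere-Jones, 2003, Chapter 7).

## 3 Problem Formulation

The regret is $R_T(\theta)=L_T(\hat\lambda)-L_T(\lambda_\theta)$. For $U>0$ and $0<\mu_{\min}\le\mu_{\max}$, put
$$\mathcal F=\{f\in\mathcal H: f\ge0,\ \|f\|_{\mathcal H}\le U\},\qquad\Theta=[\mu_{\min},\mu_{\max}]\times\mathcal F^p.$$

Let $W_j$ count the ordered pairs of arrivals of dimension $j$ in $(0,T]$ at distance at most $z$, including equal pairs. Thus $W_j/N_j$ is an average burst size. Expanding the square and applying Cauchy–Schwarz to each pair gives
$$\int_0^T|g*N_j|^2\,dt\le W_j\|g\|_2^2.\tag{4}$$

**Definition 2.** Fix $B>0$. For $1\le\kappa\le T$, let $\mathcal X_T(\kappa)$ be the set of streams with $N_j\le BT$ and $W_j\le B^2\kappa T$ for all $j$. The minimax regret is
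$$\mathcal R_T(\kappa)=\inf_{\hat\lambda}\ \sup_{\mathcal X_T(\kappa)}\ \sup_{\theta\in\Theta}R_T(\theta).$$

For suitable $B$ and large $T$, the class $\mathcal X_T(1)$ contains every stream allowed by Yang et al. (2018). By the ergodic theorem, it also eventually contains almost every path of a given stationary subcritical MHP of the form (1). In $\mathcal X_T(T)$ the condition on $W_j$ is automatic, so the arrival times are unrestricted.

## 4 Online Estimation for Multivariate Hawkes Processes

### 4.1 Complex Gaussian Mixtures

An *expert* is a tuple $\gamma=(\chi,\nu,g_1,\dots,g_p)$, with $\nu\in\mathbb C$, complex functions $g_j$, and a multiplier $\chi:(0,\infty)\to[1,2]$. It predicts $\chi|\lambda_\gamma|$, where $\lambda_\gamma=\nu+\sum_jg_j*N_j$. We take $\chi\equiv1$ except in Appendix B.

A prior $\pi$ on experts is *admissible* if $\nu\sim\mathcal{CN}(0,1)$ is independent of the rest and $\sup_u\mathbb E|g_j(u)|^q<\infty$ for all $j$ and $q\geq1$. Its mixture forecaster is
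$$\hat\lambda(t)=\frac{\int\chi(t)|\lambda_\gamma(t)|\,e^{-L_{t-}(\chi|\lambda_\gamma|)}\,\pi(d\gamma)}{\int e^{-L_{t-}(\chi|\lambda_\gamma|)}\,\pi(d\gamma)}.\tag{5}$$

**Algorithm 1: Complex Gaussian Mixture for MHP (CGM-MHP).** Output (5) for the following prior.

1. Draw $\nu\sim\mathcal{CN}(0,1)$.
2. Independently for each $j$, draw $a_j\in\{1,2,4,\dots\}$ with probability $1/(2a_j)$.
3. Set $g_j=\sum_mX_{j,m}\phi_m$ with independent $X_{j,m}\sim\mathcal{CN}(0,1/a_j)$.

The series converges almost surely at each point, and we set it to zero where it diverges.

The reason for complex values is that, for $\lambda>0$ and $X\sim\mathcal{CN}(0,v)$,
$$\mathbb E\log|\lambda+X|=\mathbb E\log\max(\lambda,|X|)\ge\log\lambda,\qquad \mathbb E|\lambda+X|\le\sqrt{\lambda^2+v}.\tag{6}$$
The equality is Jensen's formula on each circle. Put $\Psi_\lambda(v)=\sqrt{\lambda^2+v}-\lambda$. This function is increasing and subadditive in $v$, and
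$$\Psi_\lambda(v)\le\min\{v/(2\lambda),\sqrt v\}.\tag{7}$$

**Lemma 1.** Let $\pi$ be admissible and $\lambda_\theta>0$. Let $\pi'$ be a law on experts under which $\chi$ is fixed and $\lambda_\gamma(t)\sim\mathcal{CN}(\lambda_\theta(t),v(t))$ for every $t\le T$, with $v$ bounded. Then (5) satisfies
$$L_T(\hat\lambda)\le L_T(\chi\lambda_\theta)+\mathrm{KL}(\pi'\|\pi)+\int_0^T\chi\,\Psi_{\lambda_\theta}(v)\,dt.$$

### 4.2 Estimation of the Triggering Functions

CGM-MHP outputs an intensity. When increments are bounded, $A_j(t)\le\kappa_z$, one can also output an element of $\Theta$. We adapt follow-the-approximate-leader (Hazan et al., 2007) to continuous time. Put $a=\Gamma(T)$, $\Xi=(\mu_{\max}+p\kappa_zU)/\mu_{\min}$ and $\|\theta\|^2=\mu^2+\sum_j\|f_j\|_{\mathcal H}^2$.

**Algorithm 2.** Output $\hat\theta_t=\arg\min_\Theta\tilde L_{t-}$ and $\hat\lambda(t)=\lambda_{\hat\theta_t}(t)$, where
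$$\tilde L_t(\theta)=a\|\theta\|^2+\int_0^t\lambda_\theta-\sum_{\tau_{i,n}\le t}\Big(\log\hat\lambda(\tau_{i,n})+x_n-\frac{x_n^2}{2\Xi}\Big),\qquad x_n=\frac{\lambda_\theta(\tau_{i,n})}{\hat\lambda(\tau_{i,n})}-1.$$

### 4.3 Computational Complexity

Algorithm 1 requires a posterior integral, and Algorithm 2 minimizes a convex quadratic over $\Theta$. We claim no running-time bound for either. Our improvement over NPOLE-MHP concerns regret only.

## 5 Theoretical Properties

### 5.1 Regret Bounds

**Theorem 1.** For every stream, every $T>0$, every $\mu>0$ and all nonnegative $f_j\in\mathcal H$, CGM-MHP satisfies
$$R_T(\theta)\le\mu^2+2\log(1+T)+\sum_{j=1}^p\inf_{w>0}\Big\{(2+\|f_j\|_{\mathcal H}^2)(1+2\Gamma(w))+\frac{zN_j^2}{4w}\mathbf 1\{2\mu w<W_j\}\Big\}.$$

The algorithm needs no knowledge of $T$, $U$, $\mu_{\min}$ or $\kappa$. On $\mathcal X_T(1)$, its regret against $\Theta$ is at most $Cp\,\Gamma(T)$ for large $T$, with $C$ independent of $p$. This is $o(\sqrt T)$ for every kernel.

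**Proposition 1.** Let $K$ be the restriction of a continuous translation-invariant kernel on $\mathbb R$, and fix $\kappa_z$. On streams with $A_j(t)\le\kappa_z$ for all $j$ and $t$, Algorithm 2 satisfies $\sup_\Theta R_T=O(\Gamma(T))$.

### 5.2 Minimax Regret

Put $\psi(r)=(1+r)^2/4-r^2$. This function increases from $\psi(0)=1/4$ to its maximum $\psi(1/3)=1/3$.

**Theorem 2.** There is $B_0=B_0(\mu_{\min},z)$ such that the following hold for every $B\ge B_0$, as $T\to\infty$.

**(a)** If $\mathcal H$ contains a strictly positive function, then $\mathcal R_T(1)\asymp\Gamma(T)$.

**(b)** For a Sobolev kernel of order $s$ and $p\ge2$, uniformly in $1\le\kappa\le T$,
$$\mathcal R_T(\kappa)\asymp\min\{(\kappa T)^{1/(2s+1)},\,T^{1/(s+1)}\}.$$

**(c)** For the Gaussian kernel, every $p\ge1$ and every $b\in[0,1]$,
$$\mathcal R_T(T^b)=\Big(\frac14+(p-1)\,\psi\big(\min\{b,\tfrac13\}\big)+o(1)\Big)\frac{\log^2T}{\log\log T}.$$

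CGM-MHP attains (a) and (b). Part (c) is attained by (5) with a different prior, which depends on $T$ and $U$ but not on $b$. Under the hypothesis of (a), logarithmic likelihood regret is impossible whenever $\dim\mathcal H=\infty$.

The constants in (c) have a simple interpretation. Bursts of $T^r$ arrivals lift a triggering function of size $T^{-r}$ above the base intensity and reveal it to accuracy $T^{-(1+r)/2}$. The entropy at this accuracy has constant $\psi(r)$. Bursts in the predicted dimension must themselves be explained by the comparator, which leaves one of the $p$ terms at $1/4$.

## 6 Extension to Untruncated Triggering Functions

Let $K$ be continuous and translation invariant on $\mathbb R$, and let $\bar f$ be a given bounded integrable function on $(0,\infty)$. Consider (1) without the cutoff at $z$, with $\mu\in[\mu_{\min},\mu_{\max}]$, RKHS norms at most $U$, and $0\le f_j\le\bar f$. The quantities $\Gamma$ and $\mathcal X_T(1)$ still refer to a fixed $z$.

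**Corollary 1.** There is a forecaster whose regret against these comparators satisfies, on $\mathcal X_T(1)$ and for $T\ge1$,
$$R_T\lesssim\min_{q\in\mathbb N}\Big\{q\,\Gamma(T)+T\int_{qz}^\infty\bar f\Big\}.$$
This is always $o(T)$, and it is $O(\Gamma(T)\log T)$ for exponential tails.

## 7 Conclusion and Discussions

We found the order of the minimax likelihood regret for general kernels, its dependence on bursts for Sobolev kernels, and its leading constant for the Gaussian kernel. We leave open part (b) for $p=1$, and whether a polynomial-time algorithm attains the constant in (c).

## A Proof of Theorem 1

**Step 1: Proof of Lemma 1.** Let $Z_t=\int e^{-L_t(\chi|\lambda_\gamma|)}d\pi$. The integrand is at most a finite product of factors $2|\lambda_\gamma(\tau_{i,n})|$. By Hölder's inequality, both integrals in (5) are locally bounded. They are positive because $\nu$ has a density.

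By Fubini's theorem, $Z$ is absolutely continuous between arrivals of dimension $i$, with $Z'=-\hat\lambda Z$. At an arrival, $Z_t=\hat\lambda(t)Z_{t-}$. Therefore
$$L_T(\hat\lambda)=-\log Z_T\le\mathrm{KL}(\pi'\|\pi)+\mathbb E_{\pi'}L_T(\chi|\lambda_\gamma|),$$
by Jensen's inequality. Apply the first part of (6) at each arrival and the second under the integral.

**Step 2: Choosing $\pi'$.** Write $f_j=\sum_m\alpha_{j,m}\phi_m$ and fix $w_j>0$. Under $\pi'$, fix $a_j$ to be the least power of two with $a_j\ge\max\{1,\Gamma(w_j)\}$, and draw independently
$$\nu\sim\mathcal{CN}(\mu,v_0),\quad v_0=(1+T)^{-2},\qquad X_{j,m}\sim\mathcal{CN}\big(\alpha_{j,m},(a_j+w_j\sigma_m)^{-1}\big).$$
Put $e_j=\mathbb E\|g_j-f_j\|_2^2=\sum_m\sigma_m/(a_j+w_j\sigma_m)$. Since
$$\mathrm{KL}(\mathcal{CN}(\alpha,v)\|\mathcal{CN}(0,1/a))=a\alpha^2+av-1-\log(av),$$
dimension $j$ contributes at most
$$\log(2a_j)+a_j\|f_j\|_{\mathcal H}^2+\mathcal D(w_j/a_j)-w_je_j\le(2+\|f_j\|_{\mathcal H}^2)(1+2\Gamma(w_j))-w_je_j$$
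to the divergence. Here we used $\log(2a_j)\le a_j$ and $\mathcal D(w_j/a_j)\le a_j\le1+2\Gamma(w_j)$.

**Step 3: Bounding the variance term.** We have $v=v_0+\sum_jv_j$ with $v_j=\mathbb E|(g_j-f_j)*N_j|^2$. By subadditivity of $\Psi$, we treat the terms separately.

If $2\mu w_j\ge W_j$, then (7) and (4) give $\int\Psi_{\lambda_\theta}(v_j)\le W_je_j/(2\mu)\le w_je_j$. In all cases, Minkowski's inequality and Cauchy–Schwarz give
$$\int\Psi_{\lambda_\theta}(v_j)\le\int\sqrt{v_j}\le N_j\sqrt{ze_j}\le w_je_j+\frac{zN_j^2}{4w_j}.$$
The divergence and variance terms of $\nu$ total at most
$$\mu^2+v_0-1-\log v_0+T\sqrt{v_0}\le\mu^2+2\log(1+T).$$
Lemma 1 completes the proof. ∎

## B Proof of Theorem 2: Upper Bounds

In Theorem 1, take $w=B^2\kappa T/(2\mu_{\min})$. By (2), the regret is $O(\Gamma(\kappa T))$. For a Sobolev kernel, $w=T^{(2s+1)/(s+1)}$ gives $O(T^{1/(s+1)})$. This proves the upper bounds in (a) and (b).

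**Outline for (c).** We reduce to polynomials, cover their square roots, place a complex Gaussian on each cell, and then account for self-excitation.

**General settings.** Put
$$\Lambda=\frac{\log^2T}{\log\log T},\qquad d_0=\frac{2\log T}{\log\log T},\qquad d=\lceil2d_0\rceil,\qquad\beta=\min\{b,1/3\}.$$
Write $X\lessapprox Y$ for $X\le T^{o(1)}Y$. All $o(1)$ terms are uniform in the stream, the comparator and all indices. For constant $C$ we have $C^d=T^{o(1)}$. We use three elementary facts.

**(F1)** $\rho_m=T^{-m/d_0+o(1)}$ for $m\le d+1$. Indeed, Stirling's formula gives $\log m!=m\log\log T+o(\log T)$ in this range.

**(F2)** The coefficients of a polynomial $P$ of degree at most $d$ are bounded by $C^d\|P\|_{L^2[0,1]}$. To see this, expand in orthonormal shifted Legendre polynomials. The one of degree $n$ has coefficients at most $\sqrt{2n+1}\,8^n$.

**(F3)** For $0\le r\le y\le1$, comparison with an integral gives
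$$\log T\sum_{m=0}^d\big(y-\max\{r,m/d_0\}\big)_+=(y^2-r^2+o(1))\Lambda.$$

**Step 1: Reducing to polynomials.** For $f\in\mathcal F$ as in (3), let $P(x)=2/T+\sum_{m\le d}c_mx^m$. By (F1), the discarded tail is at most $1/T$ on $[0,1]$ for large $T$. So $P\ge1/T$ there, and
$$f(u)\le\omega(u)P(u/z)\le f(u)+3/T.$$
Replacing each $f_j$ by $\omega P_j(\cdot/z)$ raises the comparator's loss by at most $3pzB$. From now on, $\theta$ denotes the modified comparator.

Let $\mathcal P$ be the compact set of real polynomials of degree at most $d$ with $P\ge1/T$ on $[0,1]$ and coefficients $|c_m|\le(U+2)\rho_m$. It contains every $P_j$. Its members satisfy $\|P\|:=\max_{[0,1]}P\le C_0$ for a constant $C_0\ge e$. Put
$$\mathcal P_r=\{P\in\mathcal P:T^{-r}\le\|P\|\le C_0T^{-r}\}.$$
These sets cover $\mathcal P$ as $r$ ranges over the grid $\mathcal G$ of multiples of $1/\lceil\log T\rceil$ in $[0,1]$.

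**Step 2: Covering the square roots.**

**Lemma 2.** For $0\le r\le y\le1$, the set $\mathcal P_r$ is a union of at most $\exp\{(y^2-r^2+o(1))\Lambda\}$ compact cells, within each of which $\max_{[0,1]}|\sqrt P-\sqrt{P'}|\lessapprox T^{r/2-y}$.

*Proof.* Write $P=QV$, where $Q=\pm\prod(x-\xi)$ runs over the roots of $P$ with $|\xi|\le2$. Choose the sign so that the real polynomials $Q$ and $V$ are positive on $[0,1]$. Let $k=\deg Q$.

Chebyshev's bound for monic polynomials gives $\|Q\|\ge4^{-k}$, and clearly $\|Q\|\le3^k$. The roots of $V$ have modulus above $2$, so $2^{-d}\le V(x)/V(0)\le2^d$ on $[0,1]$. Thus
$$V(x)=T^{-r+o(1)}\quad\text{uniformly on }[0,1].\tag{8}$$

By (F1) and (F2), $|c_m|\lessapprox T^{-\max\{r,m/d_0\}}$. For $|x|>2$, expand $1/Q(x)=x^{-k}\sum_lq_lx^{-l}$. Then $|q_l|\le2^l\binom{l+k}{l}\le8^d$ for $l\le d$. The coefficients of $V=P/Q$ therefore satisfy
$$|V_m|=\Big|\sum_lq_lc_{m+k+l}\Big|\lessapprox T^{-\max\{r,(m+k)/d_0\}}.\tag{9}$$
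Taking $m=0$ and using (8) gives $k/d_0\le r+o(1)$.

By the Fejér–Riesz theorem, the nonnegative cosine polynomial $Q((1+\cos\vartheta)/2)$ equals $|S(e^{\mathrm i\vartheta})|^2$ for a real polynomial $S$ of degree at most $k$. By Parseval's identity, the coefficients of $S$ are at most $3^{k/2}$ in modulus.

Group the polynomials $P$ by $k$, by the coefficients of $S$ rounded to multiples of $T^{r-y}$, and by those of $V$ rounded to multiples of $T^{-y}$. Within a group, $|\sqrt Q-\sqrt{Q'}|\lessapprox T^{r-y}$ and, by (8), $|\sqrt V-\sqrt{V'}|\lessapprox T^{r/2-y}$. Since $\sqrt V\lessapprox T^{-r/2}$ and $\sqrt Q\lessapprox1$, the required diameter bound follows. It persists on taking closures.

By (9), the logarithm of the number of groups is at most
$$\max_{k\le(r+o(1))d_0}\Big[(k+1)(y-r)+\sum_{m=k}^d(y-\max\{r,m/d_0\})_+\Big]\log T+o(\Lambda).$$
For $m<k$ we have $y-r\le(y-\max\{r,m/d_0\})_++o(1)$. Now apply (F3). ∎

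**Step 3: Constructing the prior.** In each cell, fix a member $P^{(0)}$. Choose members $P^{(l)}$ such that the differences $P^{(l)}-P^{(0)}$ form a basis, of maximal absolute determinant, for the span of all such differences. By Cramer's rule, every member of the cell is
$$P^{(0)}+\sum_l\alpha_l(P^{(l)}-P^{(0)}),\qquad|\alpha_l|\le1,\tag{10}$$
with at most $d+1$ terms. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Independently for each $j$, the prior picks $r\le y$ in $\mathcal G$ uniformly among pairs with $\mathcal P_r\ne\emptyset$, and then a cell uniformly. It replaces the $\alpha_l$ in (10) by independent $\mathcal{CN}(0,1)$ variables, and sets $g_j=\omega P(\cdot/z)$ for the resulting $P$.

Let $\Delta_k=((k-1)z,kz]\cap(0,T]$, and let $n_{j,k}$ count the arrivals of dimension $j$ in $\Delta_k$. The prior picks $\chi$ uniformly among $1$ and the functions $1+\mathbf 1_{\Delta_k}$, $1\le k\le\lceil T/z\rceil$.

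**Step 4: Applying Lemma 1.** Choose $r_j\in\mathcal G$ with $P_j\in\mathcal P_{r_j}$. Put
$$\varphi_r(x)=x\min\{x,T^r\},\qquad I_j(r)=\sum_k\varphi_r(n_{j,k}).$$
Note that $\varphi_r(cx)\le\max\{c,c^2\}\varphi_r(x)$ and $\varphi_r(x+x')\le4\varphi_r(x)+4\varphi_r(x')$. On $\mathcal X_T(T^b)$,
$$I_j(r)\le\min\{W_j,T^rN_j\}\lesssim T^{1+\min\{r,b\}}.\tag{11}$$
Let $y_j$ be the least grid point with $y_j\ge r_j$ and $I_j(r_j)\le B^2T^{2y_j}$. It exists because $I_j\le N_j^2$.

Under $\pi'$, fix $\chi$, draw $\nu$ as in Appendix A, and fix a cell for $(r_j,y_j)$ that contains $P_j$. Draw its coefficients independently from $\mathcal{CN}(\alpha_l,\varepsilon)$, where the $\alpha_l$ represent $P_j$ and $\varepsilon\le1$ is chosen below. With $E_j=y_j^2-r_j^2$,
$$\mathrm{KL}(\pi'\|\pi)\le\Lambda\sum_jE_j+p(d+1)\log(1/\varepsilon)+o(\Lambda).$$

To bound the variance term of dimension $j$, drop the subscript from $r_j,y_j,A_j,P_j$. Let $\delta=T^{r/2-y+o(1)}$ bound the cell's diameter in Lemma 2. Then $|P^{(l)}-P^{(0)}|\le2\delta(\sqrt P+\delta)$. Since $\omega\le1$, Cauchy–Schwarz gives
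$$v_j\le8\varepsilon(d+1)\big(\delta^2A\,(f_j*N_j)+\delta^4A^2\big).$$
For the first term, use $\Psi_\lambda(v)\le v/(2\lambda)$ and $(f_j*N_j)/\lambda_\theta\lesssim\min\{1,T^{-r}A\}$. For the second, use both bounds in (7) and $\delta^2\lessapprox T^{-r}$. This yields
$$\Psi_{\lambda_\theta}(v_j)\lessapprox\sqrt\varepsilon\,\delta^2A\min\{1,T^{-r}A\}\lessapprox\sqrt\varepsilon\,T^{-2y}\varphi_r(A).$$
On $\Delta_k$ we have $A\le n_{j,k-1}+n_{j,k}$, so $\int\varphi_r(A)\le8zI_j(r)\lesssim T^{2y}$. The integrated variance term is thus $\lessapprox\sqrt\varepsilon$. A choice $\varepsilon=T^{-o(1)}$ makes it at most one, while $d\log(1/\varepsilon)=o(\Lambda)$.

Lemma 1 with the best $\chi$ now gives
$$R_T(\theta)\le\Lambda\sum_jE_j+o(\Lambda)-\max_k\Big(n_{i,k}\log2-\int_{\Delta_k}\lambda_\theta\Big)_+.\tag{12}$$

**Step 5: Accounting for self-excitation.** Put $b_j=\min\{r_j,b\}$. By (11), $y_j\le\max\{r_j,(1+b_j)/2\}+o(1)$. Hence
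$$E_j\le\psi(b_j)+o(1)\le\psi(\beta)+o(1).\tag{13}$$
If the maximum in (12) exceeds $(p+1)\Lambda$, the regret is negative for large $T$. Otherwise, for every $k$,
$$n_{i,k}\lesssim\Lambda+\sum_jT^{-r_j}(n_{j,k-1}+n_{j,k}).$$
Let $r_*=\min_jr_j$, attained at $j_*$. Apply $\varphi_{r_i}$, sum over $k$, and use (11):
$$I_i(r_i)\lesssim T\Lambda^2+T^{-r_*}\sum_jI_j(r_i)\lessapprox T^{1+(b_i-r_*)_+}.$$

If $r_*\ge b_i$, this gives $E_i\le1/4+o(1)$.

If $r_*<b_i$, then $j_*\ne i$ and $b_{j_*}=r_*$. Also $E_i\le((1+b_i-r_*)^2/4-b_i^2)_++o(1)$. If the positive part vanishes, again $E_i\le1/4+o(1)$. If not, then up to $o(1)$,
$$E_i+E_{j_*}\le\frac{(1+b_i-r_*)^2}{4}-b_i^2+\psi(r_*)=\frac14+\psi(b_i)-\frac{r_*(b_i+r_*)}2\le\frac14+\psi(\beta).$$

In every case, (13) for the remaining indices gives $\sum_jE_j\le1/4+(p-1)\psi(\beta)+o(1)$. Substituting in (12) proves the upper bound in (c). ∎

## C Proof of Theorem 2: Lower Bounds

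**Outline of the proof.** We fix bursts in the other dimensions, convert packings into regret bounds, and then treat the three parts.

**General settings.** Set $\mu=\mu_{\min}$ and $\epsilon_0=1/(2z)$. With the other dimensions fixed, let $\mathsf p_\theta=e^{T-L_T(\lambda_\theta)}$ be the density of the law $\mathbb P_\theta$ of dimension $i$. Let $G$ be an event on which the stream lies in $\mathcal X_T(\kappa)$. A forecaster with worst-case regret $R$ satisfies $\sup_\Theta\mathsf p_\theta\le e^Re^{T-L_T(\hat\lambda)}$ on $G$. Integrating gives
$$\mathcal R_T(\kappa)\ge\log\int_G\sup_{\theta\in\Theta}\mathsf p_\theta.\tag{14}$$
We allow an arbitrary function $\kappa(T)$. Our constants will not depend on it, which gives the uniformity in (b).

**Step 1: Constructing the streams.** Take an integer $1\le k\le\kappa$ with $k=o(T)$. Put $k_i=1$, and $k_j=k$ for $j\ne i$. Cut time into slots $(t,t+4z]$, assigned cyclically to the $p$ dimensions. Dimension $j$ *uses* its first $\lfloor T/(4pzk_j)\rfloor$ slots.

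In each slot used by $j\ne i$, place $k$ arrivals of dimension $j$ in $(t+z,t+z+\eta]$, where $\eta\le z$ is chosen later. Then $N_j\le T/(4z)$ and $W_j\le kT/(4z)$, and at most one burst acts at any time.

A slot used by $j\ne i$ is *good* if it has no arrival of dimension $i$. A slot used by $i$ is *good* if it has exactly one such arrival, lying in $(t+z,t+2z]$. In a good slot of any dimension $j$, the intensity on $(t+z,t+4z]$ is $\mu+f_j*N_j$.

Let $G$ be the event that $N_i\le B_0T$, that $W_i\le B_0^2T$, and that a fraction at least $c_0$ of each dimension's used slots are good. We claim that, for suitable $c_0>0$ and $B_0\ge\max\{1,1/z\}$ depending only on $\mu$ and $z$,
$$\mathbb P_\theta(G)\to1,\qquad\mathbb E_\theta W_i^2\lesssim T^2,\tag{15}$$
uniformly in $\eta$ and in all $\theta$ with base intensity $\mu$ and $0\le f_j\le\epsilon_0/k_j$.

Let $\Pi$ be a unit Poisson measure on $\mathbb R\times(0,\infty)$. Construct each process by keeping the points of $\Pi$ below its intensity. The intensity
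$$\mu+\epsilon_0+\epsilon_0\bar N[t-z,t)$$
has branching ratio $1/2$. It therefore has a stationary solution $\bar N$ that is a shift-equivariant function of $\Pi$ (Brémaud and Massoulié, 1996). As $\Pi$ is mixing, $(\Pi,\bar N)$ is ergodic under every nonzero shift. Counts of $\bar N$ in bounded intervals have all moments, since its clusters are subcritical Poisson branching processes with bounded steps (Hawkes and Oakes, 1974).

By induction over arrivals, the process with law $\mathbb P_\theta$ is contained in $\bar N$. It also contains every point of $\Pi$ in $(0,T]$ of height at most $\mu$.

Condition on $\Pi$ up to the start $t$ of a slot. Consider its points in the slot below height $\mu+\epsilon_0(2+\bar N[t-z,t])$. With positive probability there are none. With positive probability there is exactly one, at a time in $(t+z,t+2z]$ and of height at most $\mu$. These two events force the two kinds of good slot for all $\theta$ at once. The ergodic theorem gives the required fractions.

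Finally, if $\bar n_l$ are the counts of $\bar N$ in consecutive blocks of length $z$ covering $(0,T]$, then $N_i\le\sum\bar n_l$ and $W_i\le3\sum\bar n_l^2$. The ergodic theorem and Minkowski's inequality complete the proof of (15).

**Step 2: From packings to regret.**

**Lemma 3.** There is $c_1=c_1(p,\mu,z)>0$ such that the following holds for large $T$. Let $\mathcal F_j\subset\mathcal F$ be finite nonempty sets of functions bounded by $\epsilon_0/k_j$. Suppose that distinct $f,f'\in\mathcal F_j$ satisfy
$$c_1k_jT\|f-f'\|_2^2\ge\log(5p|\mathcal F_j|).\tag{16}$$
Then $\mathcal R_T(\kappa)\ge\sum_j\log|\mathcal F_j|-\log4$.

*Proof.* Let $\theta,\theta'$ range over $\{\mu\}\times\prod_j\mathcal F_j$. Translation is continuous in $L^2(\mathbb R)$ and the families are finite. So, for small $\eta$, the difference of the responses to each burst of dimension $j$ has $L^2$ norm at least $k\|f_j-f_j'\|_2/2$.

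On $G$, dimension $j$ has $\gtrsim T/k_j$ good slots. On the last three quarters of each, both intensities lie in $[\mu,\mu+\epsilon_0]$. Hence, for a suitable $c_1$,
$$H:=\frac12\int_0^T(\sqrt{\lambda_\theta}-\sqrt{\lambda_{\theta'}})^2\ge c_1T\sum_jk_j\|f_j-f_j'\|_2^2\quad\text{on }G.$$
We have $\sqrt{\mathsf p_\theta\mathsf p_{\theta'}}=e^{-H}e^{T-L_T(\sqrt{\lambda_\theta\lambda_{\theta'}})}$, and the last factor has integral at most one. By (16), for each $\theta$,
$$\sum_{\theta'\ne\theta}\int_G\sqrt{\mathsf p_\theta\mathsf p_{\theta'}}\le\Big(1+\frac1{5p}\Big)^p-1<\frac14.$$
Pointwise, $\max_\theta\mathsf p_\theta\ge\sum_\theta\mathsf p_\theta-\sum_{\theta\ne\theta'}\sqrt{\mathsf p_\theta\mathsf p_{\theta'}}$. Integrate over $G$, use $\mathbb P_\theta(G)\ge1/2$, and apply (14). ∎

**Step 3: Proof of (c).** Use the notation of Appendix B and take $k=\lfloor T^\beta\rfloor$. Let $r=0$ for $j=i$, and $r=\beta$ otherwise. Fix $y\in(r,(1+r)/2)$.

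Let $\mathcal F_j$ consist of the functions (3) of degree at most $d$ whose coefficients are multiples of $T^{-y}$ with
$$0\le c_m\le\min\{\epsilon_0T^{-r},U\rho_m\}/(d+1).$$
They lie in $\mathcal F$ and are bounded by $\epsilon_0/k_j$. By (F1) and (F3), $\log|\mathcal F_j|=(y^2-r^2+o(1))\Lambda$. By (F2), distinct members are at $L^2$ distance at least $T^{-y-o(1)}$. The left side of (16) is thus at least $T^{1+r-2y-o(1)}$, so (16) holds.

Apply Lemma 3, let $T\to\infty$, and then let $y\uparrow(1+r)/2$. This gives the constant $\psi(0)+(p-1)\psi(\beta)$.

**Step 4: Proof of (b).** Take $k=\lfloor\min\{\kappa,T^{s/(s+1)}\}\rfloor$ and $m=\lceil(kT)^{1/(2s+1)}\rceil$. Then $m^s\ge k$. Fix a nonzero $\Upsilon\in C_c^\infty(0,1)$ with $0\le\Upsilon\le1$, and consider
$$f_x(u)=c\,m^{-s}\sum_{l=0}^{m-1}x_l\Upsilon(mu/z-l),\qquad x\in\{0,1\}^m.$$
The $W^{q,2}$ norm is $O(cm^{q-s})$ for each integer $q\ge0$. By interpolation, $\|f_x\|_{\mathcal H}=O(c)$. For small $c$, we get $f_x\in\mathcal F$ and $f_x\le\epsilon_0/k$.

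The Varshamov–Gilbert bound provides at least $2^{m/8}$ vectors at Hamming distance at least $m/8$. For these, $kT\|f_x-f_{x'}\|_2^2\gtrsim kTm^{-2s}\gtrsim m$. Keep $\lfloor e^{c'm}\rfloor$ of them, with $c'>0$ small enough for (16). Use this family for one $j\ne i$, and $\{0\}$ for the others. Lemma 3 gives $\mathcal R_T(\kappa)\gtrsim m$, as required.

**Step 5: Proof of (a).** Take $k=1$ and $f_j=0$ for $j\ne i$. By scaling a strictly positive function, choose $f_0>0$ and $c>0$ such that $\|g\|_{\mathcal H}\le c$ implies
$$|g|\le f_0/2,\qquad f_0+g\in\mathcal F,\qquad f_0+g\le\epsilon_0.$$
Let $a=\Gamma(T)$, which tends to infinity. Call $m$ *large* if $T\sigma_m\ge a$, and *small* otherwise. Put $\varsigma=\sum_{\rm small}\sigma_m$. Then
$$a=\mathcal D(T/a)\le\sum_{\rm large}\log(2T\sigma_m/a)+T\varsigma/a,$$
so one of the two terms is at least $a/2$.

*Case 1: the first term is at least $a/2$.* In the span of the large $\phi_m$, the ball $\|g\|_{\mathcal H}\le c$ is an $L^2$ ellipsoid with semiaxes $c\sqrt{\sigma_m}$. By comparing volumes, a maximal $c\sqrt{a/(2T)}$-separated subset has at least $\prod_{\rm large}\sqrt{2T\sigma_m/a}\ge e^{a/4}$ points. Keep $\lfloor e^{c'a}\rfloor$ of them, with $c'=\min\{1,c_1c^2\}/4$, and add $f_0$. Lemma 3 gives $\mathcal R_T(1)\gtrsim a$.

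*Case 2: $T\varsigma\ge a^2/2$.* Work under the parameter $\theta_0$ with $f_i=f_0$ and intensity $\lambda_0$. Define the predictable $\ell^2$-valued process
$$Y_t=\big((\phi_m*N_i)(t)/\lambda_0(t)\big)_{m\ \rm small}.$$
Since $\lambda_0\ge A_i\min f_0$, we have $\|Y_t\|\le1/\min f_0$. Put
$$S=\int_0^TY\,(dN_i-\lambda_0dt),\qquad J=\int_0^TY\otimes Y\,dN_i,\qquad V=\int_0^T\|Y\|^2\lambda_0\,dt.$$

By (4), $V\le W_i\varsigma/\mu$. On $G$, the good slots give $V\gtrsim T\varsigma$. Hence $\mathbb E\|S\|^2=\mathbb EV\asymp T\varsigma$, by (15). The Burkholder–Davis–Gundy inequality in Hilbert space (Marinelli and Röckner, 2016) gives
$$\mathbb E\|S\|^4\lesssim\mathbb E\Big(\int\|Y\|^2dN_i\Big)^2\le2\mathbb EV^2+2\mathbb E\int\|Y\|^4\lambda_0\,dt\lesssim(T\varsigma)^2.$$
By Paley–Zygmund, $\|S\|\ge c_2\sqrt{T\varsigma}$ with probability at least $c_2$, for a constant $c_2>0$.

By (4), the compensator of $J$ has operator norm at most $W_i\max_{\rm small}\sigma_m/\mu$. On $G$ this is $\lesssim a\lesssim\sqrt{T\varsigma}$. The difference between $J$ and its compensator has mean squared Hilbert–Schmidt norm $\mathbb E\int\|Y\|^4\lambda_0\lesssim T\varsigma$. By Markov's inequality, there are a constant $C_2$ and an event $G'\subset G$ of probability at least $c_2/2$ on which
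$$\|S\|\ge c_2\sqrt{T\varsigma},\qquad\|J\|_{\rm op}\le C_2\sqrt{T\varsigma}.$$

On $G'$, put $\alpha=c_3S/\|S\|$ with $c_3=\min\{c,c_2/(2C_2)\}$. Let $\theta\in\Theta$ have $f_i=f_0+\sum_{\rm small}\alpha_m\phi_m$. Then $\lambda_\theta/\lambda_0=1+\langle\alpha,Y\rangle$ with $|\langle\alpha,Y\rangle|\le1/2$. Using $\log(1+x)\ge x-x^2$ on this range,
$$\log(\mathsf p_\theta/\mathsf p_{\theta_0})\ge\langle\alpha,S\rangle-\langle\alpha,J\alpha\rangle\ge\tfrac12c_2c_3\sqrt{T\varsigma}\gtrsim a.$$
Restricting the integral in (14) to $G'$ gives $\mathcal R_T(1)\gtrsim a$. ∎

## D Proofs of Proposition 1 and Corollary 1

**Step 1: Two determinant bounds.** Let $K_u=K(u,\cdot)$ and $\Sigma_q=\int_0^{qz}K_u\otimes K_u\,du$. On positive trace-class operators, $\log\det(I+\cdot)$ is increasing, concave and subadditive. Translation invariance therefore gives
$$\log\det(I+x\Sigma_q)\le q\mathcal D(x).\tag{17}$$
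For $u_1,\dots,u_n\in[0,z]$, the determinant of $I+x\sum_lK_{u_l}\otimes K_{u_l}$ is unchanged by a common shift of the points. Averaging over shifts in $[0,z]$ gives
$$\log\det\Big(I+x\sum_lK_{u_l}\otimes K_{u_l}\Big)\le\log\det\Big(I+\frac{xn}z\Sigma_2\Big)\le2\mathcal D(xn/z).\tag{18}$$

**Step 2: Proof of Proposition 1.** For $-1<x\le\Xi-1$, differentiation shows that $\log(1+x)\le x-x^2/(2\Xi)$. Hence $\tilde L_T(\theta)\le a\|\theta\|^2+L_T(\lambda_\theta)$ on $\Theta$.

Let $m(t)=\min_\Theta\tilde L_t$. Between arrivals of dimension $i$, the minimizer is continuous by strong convexity, and $m(t)-m(t')\ge\int_{t'}^t\lambda_{\hat\theta_t}$ for $t'<t$. Refining partitions shows that $m$ grows there by at least $\int\hat\lambda$.

Write $\lambda_\theta(t)=\langle\theta,\Phi_t\rangle$, and put
$$y_n=\Phi_{\tau_{i,n}}/\hat\lambda(\tau_{i,n}),\qquad H_n=I+\sum_{l\le n}\frac{y_l\otimes y_l}{2a\Xi}.$$
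By first-order optimality of $\hat\theta_{\tau_{i,n}}$, the jump of $m$ at $\tau_{i,n}$ is at least
$$-\log\hat\lambda(\tau_{i,n})+\inf_\xi\{a\langle\xi,H_n\xi\rangle-\langle y_n,\xi\rangle\}.$$
By the rank-one determinant identity, the infimum equals
$$-\frac{\langle y_n,H_n^{-1}y_n\rangle}{4a}=-\frac\Xi2\Big(1-\frac{\det H_{n-1}}{\det H_n}\Big)\ge-\frac\Xi2\log\frac{\det H_n}{\det H_{n-1}}.$$
Summing and using $m(0)\ge0$ gives $R_T(\theta)\le a\|\theta\|^2+(\Xi/2)\log\det H_{N_i}$.

By Fischer's inequality, the log-determinant is at most the sum of those of the $p+1$ diagonal blocks. Since $N_i=O(T)$, the scalar block contributes $O(\log T)$. For each other block, use $\hat\lambda\ge\mu_{\min}$ and
$$\Big(\sum K_u\Big)\otimes\Big(\sum K_u\Big)\preceq\kappa_z\sum K_u\otimes K_u$$
at each arrival. There are at most $\kappa_zN_i$ lags in total, so (18) bounds the block by $2\mathcal D(CT/a)=O(\Gamma(T))$. ∎

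**Step 3: Proof of Corollary 1.** Let the prior pick $q\ge1$ with probability $2^{-q}$, use the prior of Algorithm 1 on $[0,qz]$, and set $g_j=\bar f$ beyond $qz$. Replacing each comparator $f_j$ by $\bar f$ beyond $qz$ raises the loss by at most $pBT\int_{qz}^\infty\bar f$.

The proof of Theorem 1 applies to this modified comparator with window $qz$, at an additional cost of $q\log2$. Counting in blocks of length $z$, the number of pairs at distance at most $qz$ is at most $(2q+1)W_j\lesssim qT$. By (17), the version $\Gamma_q$ of $\Gamma$ for this window satisfies $\Gamma_q(qw)\le q\Gamma(w)$. Together with (2), this proves the bound. ∎
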